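# Approximating Sparse Matrix Functions using Polylogarithmically Many Matrix-vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral projectors, logarithms and fractional powers of a symmetric matrix $A$ are often close to sparse. Probing methods recover such a function $f(A)$ from products $x\mapsto Ax$ by running a Krylov method on every probing vector, so their cost grows like $\sqrt\kappa$ or $\kappa$, where $\kappa$ is the condition number. We show that this factor can be made polylogarithmic. If the entries of $f(A)$ decay exponentially away from the diagonal, or on any mesh of fixed dimension, then $\operatorname{polylog}(n\kappa/\varepsilon)$ products with $A$ and one linear least-squares problem give all of $f(A)$ to accuracy $\varepsilon$. The matrix $A$ may be dense, and no linear system with $A$ is solved. A lower bound shows that the geometric hypothesis is necessary, and that algebraic decay of any order does not suffice. For monotone $f$, we also show that if $f(A)$ has $k$ nonzeros per row in arbitrary unknown positions, then $k\operatorname{polylog}(n\kappa)$ non-adaptive products determine it exactly.

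## 1 Introduction

Matrix functions are a basic tool in electronic structure theory, statistics, network analysis and differential equations [5]. For large problems, $f(A)$ can be stored only if it is compressible, and the most common form of compressibility is decay of its entries [4]. In this paper we ask how many products $x\mapsto Ax$ are needed to approximate such an $f(A)$.

Let $A\in\mathbb R^{n\times n}$ be symmetric with condition number at most $\kappa$. Park and Nakatsukasa [20] recover $f(A)$ from its products with $s$ probing vectors, where $s$ reflects the sparsity of $f(A)$. Each of these products takes $m$ Krylov steps, for a total of $ms$ products with $A$. They point out that this total can exceed $n$, the cost of reading $A$. The factor $m$ is the degree of a polynomial approximation to $f$. It grows like $\sqrt\kappa$ for the logarithm and the inverse square root, and like $\kappa$ for the sign function [11]. For a single vector $f(A)b$ and a general symmetric $A$, polynomial degree is a lower bound for every algorithm, up to a constant factor [9].

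Rational approximations $f\approx p/q$ need a degree that is only logarithmic in $\kappa$. Applying one requires solving with $q(A)$, which brings the Krylov cost back. Our starting point is that, when the goal is to recover $f(A)$, we are free to choose the vectors to which it is applied. For a Gaussian matrix $G$,

$$
f(A)\,\bigl[q(A)G\bigr]\approx p(A)G, \tag{1}
$$

and both $q(A)G$ and $p(A)G$ are cheap. We therefore use $q(A)G$ as the sensing operator.

The obstacle is that the condition number of $q(A)$ grows much faster with the degree than the error in (1) decreases. Standard recovery bounds then become worse as the approximation improves. In Section 2 we overcome this using the symmetry of $f(A)$, which replaces the condition number by an arbitrarily high root of it.

That argument needs the approximate location of the large entries. In Section 3 we treat an arbitrary, unknown sparsity pattern. For monotone $f$ we show that no Krylov steps are needed at all: the single block $AG$ determines $f(A)$.

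### 1.1 Existing methods

Probing goes back to Curtis, Powell and Reid [7]. Frommer, Schimmel and Schweitzer [12] analyze it for matrix functions with decay, and Park and Nakatsukasa [20] handle unknown patterns by compressed sensing. Amsel et al. [2] and Musco and Ramesh [18] determine, up to constant or logarithmic factors, the number of products needed to approximate a matrix on a given pattern. Gallmeier and Otto [13] extend [2] to prescribed row spaces. These results count products with the matrix being approximated. When that matrix is $f(A)$ and only $A$ can be applied, the count is multiplied by the Krylov degree. If $A$ is itself sparse one can recover $A$ first, so the case of interest here is a dense $A$.

Polylogarithmic counts are known under other structural assumptions. Functions of banded matrices have hierarchical low-rank structure, see for example Kressner and Šušnjara [16], and such structure can be recovered from few products [17]. This gives another route when $f$ is invertible and $f(A)$ is banded. It does not give polylogarithmic bounds on general two- or three-dimensional meshes. Nor does it apply to the sign function, since $A$ can have order $n^2$ free parameters even when $\operatorname{sign}(A)$ is diagonal. Schäfer and Owhadi [22] obtain polylogarithmic counts in any dimension for solution operators of elliptic equations.

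For general nonlinear families, Amsel et al. [1] need about the square root of the metric entropy, which is roughly $\sqrt{nk}$ products for the family of Section 3. Vayer et al. [24] study the recovery of a sparse matrix from scalar measurements of its inverse.

Several of our ingredients are classical. Clearing the denominator is standard in rational fitting [21], and for $f(x)=1/x$ relation (1) is a sketched form of the sparse approximate inverse problem [15]. Our rational approximants follow Newman [19] and Walsh [25]. The lower bound builds on the Wishart technique of Braverman et al. [6] and the rank-testing problem of Sun et al. [23]. Section 3 uses maximal-volume submatrices [14] and the principle that a low-rank change of $A$ causes a nearly low-rank change of $f(A)$ [3].

### 1.2 Contributions

Let $d$ be a known metric on $\{1,\dots,n\}$, and suppose that

$$
\bigl|[f(A)]_{ij}\bigr|\le C\lambda^{d(i,j)},\qquad \lambda=e^{-1/\ell}, \tag{2}
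$$

with known $C\ge1$ and decay length $\ell>0$. As in [20], let $k_R$ be the largest number of indices in a ball of radius $R$. Put

$$
L=\log\kappa,\qquad H=\log(nC\kappa/\varepsilon).
$$

Our main contribution is a polynomial-time algorithm that approximates $f(A)$ to accuracy $\varepsilon$ in the $2$-norm with

$$
O\bigl(LH\,(k_R+\log n)\bigr)\quad\text{products with }A,\qquad R=O(\ell L^2H).
$$

It applies to the sign function, the Fermi–Dirac function, the logarithm, real powers and decaying exponentials (Theorem 3). For off-diagonal decay with $\ell\ge1$ the count is $O(\ell L^3H^2)$. The corresponding count for probing with a Krylov method is $\ell\sqrt\kappa$ or $\ell\kappa$, up to logarithms.

Our second contribution is a lower bound of the same form. For the sign function, every algorithm needs $\Omega(\min\{k_R,\kappa^{1/6}\})$ products with $R=\ell L/8$ (Theorem 4). Consequently a polylogarithmic count is possible exactly when balls grow polynomially.

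Our third contribution concerns monotone $f$ and exact sparsity. If $f(A)$ has at most $k$ nonzeros per row, then $k\operatorname{polylog}(n\kappa)$ Gaussian products determine $A$ and $f(A)$ (Theorem 7). Equivalently, the exponential, logarithm or a fractional power of a sparse matrix is determined by a number of its own products that does not depend on fill-in. This result bounds only the number of products. We do not have a polynomial-time decoder for it.

### 1.3 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the $2$-norm, the Frobenius norm and the largest entry in modulus. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, with $\sigma_j(X)=0$ for $j>n$. The matrix $X(T,:)$ consists of the rows of $X$ indexed by $T$. Throughout, $n\ge2$ and $\kappa\ge2$, and running times count arithmetic operations.

The matrix $G\in\mathbb R^{n\times s}$ has independent $\mathcal N(0,1/s)$ entries. We use the following fact [8]. If $s\ge16k$, the singular values of an $s\times k$ matrix with such entries satisfy

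$$
\mathbb P(\sigma_1>3/2)\le e^{-s/32},\qquad \mathbb P(\sigma_k<1/2)\le e^{-s/32}. \tag{3}
$$

Applying (3) to the rows of $G$ shows that, for $s\ge16$, we have $\|G\|_2\le2\sqrt n$ except with probability $ne^{-s/32}$.

## 2 Approximation for matrix functions with decaying entries

Let $A$ be symmetric with spectrum in a known set $\Sigma$. We call $(f,\Sigma)$ *admissible* in the following three cases.

- **(F1)** $\Sigma=[1,\kappa]$, and $f$ is analytic for $\operatorname{Re}z>0$, is real on $(0,\infty)$, and satisfies $|f(z)|\le c_0|z|^a$ for $\operatorname{Re}z\ge1/2$. Here $c_0$ and the integer $a\ge0$ are fixed, and implied constants may depend on them. Examples are $\log x$, $x^\alpha$ for real $\alpha$, and $e^{-\tau x}$ for $\tau\ge0$.
- **(F2)** $\Sigma=[-\kappa,-1]\cup[1,\kappa]$ and $f=\operatorname{sign}$. This gives spectral projectors with relative gap $1/\kappa$.
- **(F3)** $\Sigma=[-\kappa,\kappa]$ and $f=\tanh$. After rescaling, this gives the Fermi–Dirac function, with $\kappa$ proportional to the inverse temperature.

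We need rational approximants together with a bound on their denominators.

**Lemma 1.** *Let $(f,\Sigma)$ be admissible and $0<\delta\le1/\kappa$. There are real polynomials $p,q$ of degree at most $m=O(L\log(1/\delta))$ such that*

$$
|f-p/q|\le\delta,\qquad 1\le|q|\le K\qquad\text{on }\Sigma, \tag{4}
$$

*where $\log K=O(L^2\log(1/\delta))$.*

*Proof.* Consider (F1) and put $w=x-1/2$. The function $\varphi(w)=f(w+1/2)/(w+1)^{a+1}$ is bounded by $c_0/|w+1|$ in the right half-plane. It therefore has norm $O(1)$ in the Hardy space $\mathcal H^2$ of that half-plane. For an integer $t\ge1$, define

$$
b(w)=\prod_{j=-1}^{\lfloor\log_2\kappa\rfloor}\Bigl(\frac{w-2^j}{w+2^j}\Bigr)^t,\qquad q(x)=\prod_{j=-1}^{\lfloor\log_2\kappa\rfloor}(w+2^j)^t .
$$

The orthogonal complement of $b\mathcal H^2$ consists of the strictly proper rational functions with denominator $q$. Hence $\varphi=p_0/q+b\psi$, where $p_0$ is a polynomial and $\|\psi\|_{\mathcal H^2}\le\|\varphi\|_{\mathcal H^2}$. In particular $|\psi(w)|=O(1)$ for $w\ge1/2$.

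Every $w\in[1/2,\kappa]$ lies in one of the intervals $[2^j,2^{j+1}]$, so $|b(w)|\le3^{-t}$. Let $p$ be the real part of $(w+1)^{a+1}p_0$. Then $|f-p/q|=O(\kappa^{a+1}3^{-t})$ on $\Sigma$, which is at most $\delta$ for some $t=O(\log(1/\delta))$. Each linear factor of $q$ lies in $[1,2\kappa]$ on $\Sigma$, which gives the bound on $K$.

For (F2) and (F3), write $\operatorname{sign}(x)=x\,g_1(x^2)$ and $\tanh x=x\,g_2(1+x^2)$, where

$$
g_1(z)=z^{-1/2},\qquad g_2(z)=\sum_{j\ge0}\frac{2}{z-1+\pi^2(j+1/2)^2}.
$$

Both functions are of type (F1). Approximate them on $[1,1+\kappa^2]$ to accuracy $\delta/(2\kappa)$ and substitute. ∎

### 2.1 Strategy for recovering matrix functions with decay

Let $B=f(A)$, $Q=q(A)$, $Z=QG$ and $Y=p(A)G$. Then

$$
BZ-Y=Q\,(f-p/q)(A)\,G. \tag{5}
$$

Fitting $B$ row by row to these data gives an error bound proportional to $K\delta$. This is useless, because Lemma 1 gives only $K=\delta^{-O(L^2)}$.

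However, the residual (5) is small in a relative sense: its component along a vector $u$ is of size $\delta\|Qu\|_2$, up to a factor $\|G\|_2$. Suppose that we could force the error $E$ of our approximation to satisfy

$$
\|QEu\|_2\le\gamma\|Qu\|_2\quad\text{for all }u, \tag{6}
$$

with $\gamma$ small. Then $\|QEQ^{-1}\|_2\le\gamma$, so the spectral radius of $E$ is at most $\gamma$. If $E$ is *symmetric*, this gives $\|E\|_2\le\gamma$, however ill-conditioned $Q$ is.

With few probing vectors, we can enforce (6) only for vectors supported in a small ball. This turns out to be enough. The vectors $E^je_i$ stay localized for $j\le J$, so (6) can be applied $J$ times while the factor $K$ is paid only once.

To enforce the local version of (6), we whiten the residual on each ball and penalize violations of (2). Let $T_i=\{j:d(i,j)\le R\}$, and define

$$
W_i=\bigl(Z(T_i,:)\,Z(T_i,:)^T\bigr)^{-1/2},
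$$

$$
\Phi(X)=\sum_{i=1}^n\bigl\|W_i\,(XZ-Y)(T_i,:)\bigr\|_F^2+\delta^2\sum_{i,j}\Bigl(\frac{X_{ij}}{C\lambda^{d(i,j)}}\Bigr)^2 . \tag{7}
$$

By analogy with the algorithms of [20], we call the resulting method RaMRAM.

> **Algorithm 1: Rational Matrix Recovery Algorithm using Matvecs (RaMRAM)**
>
> **Input:** products $x\mapsto Ax$; polynomials $p,q$ of degree at most $m$ satisfying (4); $d,C,\ell,\delta$; a radius $R$; a block size $s$.
>
> **Output:** a symmetric $\widehat B\approx f(A)$ with at most $k_R$ nonzeros per row.
>
> 1. Draw $G\in\mathbb R^{n\times s}$ and compute $AG,A^2G,\dots,A^mG$.
> 2. Form $Z=q(A)G$ and $Y=p(A)G$.
> 3. Return the minimizer $\widehat B$ of (7) over symmetric $X$ with $X_{ij}=0$ whenever $d(i,j)>R$.

#### 2.1.1 Complexity of RaMRAM (Alg. 1)

The algorithm makes $ms$ products with $A$, in $m$ rounds. Step 3 is a linear least-squares problem with at most $nk_R$ unknowns and $nk_R(s+1)$ equations, so it takes polynomial time. For $d(i,j)=|i-j|$ the normal equations are banded, and the cost is $n\operatorname{poly}(k_R,s)$.

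#### 2.1.2 Shortcomings

The method needs accurate products. Theorem 2 below allows errors of size $\delta/(2nC)$ in $Z$ and $Y$. If each product has error at most $\eta\|x\|_2$ with $\eta\le1$, then $A^jG$ is computed with error at most $j\eta(\kappa+1)^{j-1}\|G\|_2$. With the parameters of Theorem 3, $p$ and $q$ have degree $O(LH)$ and are bounded by $e^{O(L^2H)}$ on $[1,2]$, so their coefficients are also $e^{O(L^2H)}$. Products with $O(L^2H)$ correct digits therefore suffice.

This number is polylogarithmic, but it will usually exceed double precision. Our results concern the number of products, and we make no claim about performance in double precision.

### 2.2 Analysis of RaMRAM (Alg. 1)

The following theorem holds for any function and any rational approximant. Its essential feature is the exponent $1/J$.

**Theorem 2 (Algorithm 1).** *Let $A$ be symmetric and let $B=f(A)$ satisfy (2). Suppose that (4) holds on the spectrum of $A$, with $0<\delta\le1/(222n^{3/2})$. Let $J\ge1$ be an integer, and take*

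$$
R\ge\ell\bigl(\log K+J\log(nC/\delta)\bigr),\qquad s\ge16k_{2R}. \tag{8}
$$

*Then, with probability at least $1-3ne^{-s/32}$,*

$$
\|\widehat B-B\|_2\le223\,n^{3/2}\,\delta\,\bigl(5\sqrt n\,K\bigr)^{1/J}.
$$

*This remains true if $Z$ and $Y$ carry arbitrary errors of $2$-norm at most $\delta/(2nC)$.*

*Proof.* We use throughout that $\|u\|_2\le\|Qu\|_2\le K\|u\|_2$, and that (8) gives

$$
\lambda^R\le K^{-1}\bigl(\delta/(nC)\bigr)^J. \tag{9}
$$

*Step 1: the random event.* The vectors $Qu$, with $u$ supported in a given ball of radius $2R$, form a fixed subspace of dimension at most $k_{2R}$. Apply (3) to these $n$ subspaces. With the stated probability, $G^T$ changes lengths in all of them by a factor in $[1/2,3/2]$, and $\|G\|_2\le2\sqrt n$.

The error in $Z$ is at most $1/6$. Hence $\|Z\|_2\le3\sqrt nK$, and

$$
\tfrac13\|Qu\|_2\le\|Z^Tu\|_2\le2\|Qu\|_2\quad\text{for all $u$ supported in a ball of radius }2R. \tag{10}
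$$

In particular every $W_i$ exists. For any $F\in\mathbb R^{n\times s}$,

$$
\|W_iF(T_i,:)\|_2=\max_{u\ne0,\ \operatorname{supp}u\subseteq T_i}\frac{\|F^Tu\|_2}{\|Z^Tu\|_2}. \tag{11}
$$

The rest of the proof is deterministic.

*Step 2: the truncation of $B$ has a small objective value.* Let $B_R$ be $B$ with the entries at distance greater than $R$ set to zero. By (2) and (9), $\|B\|_2\le nC$ and $\|B-B_R\|_2\le nC\lambda^R\le\delta/K$.

The matrix $B_RZ-Y$ is the sum of three terms. These are the right side of (5), a term of norm at most $\delta$ caused by the errors in $Z$ and $Y$, and $(B_R-B)Z$. For $u$ supported in $T_i$, it follows that

$$
\|(B_RZ-Y)^Tu\|_2\le(2\sqrt n+1+3\sqrt n)\,\delta\,\|Qu\|_2\le18\sqrt n\,\delta\,\|Z^Tu\|_2. \tag{12}
$$

Each matrix in the first sum of (7) has at most $n$ rows. By (11), (12) and (2),

$$
\Phi(\widehat B)\le\Phi(B_R)\le n^2(18\sqrt n\,\delta)^2+n^2\delta^2\le(19n^{3/2}\delta)^2. \tag{13}
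$$

*Step 3: two properties of the error.* Put

$$
E=\widehat B-B_R,\qquad\gamma=222\,n^{3/2}\delta\le1,\qquad\mu=20\,n^{5/2}C.
$$

Let $u$ be supported in $T_i$. The first sum in (7), together with (11)–(13), gives $\|(EZ)^Tu\|_2\le37n^{3/2}\delta\|Z^Tu\|_2$. Since $E$ is symmetric, $(EZ)^Tu=Z^T(Eu)$. The vector $Eu$ is supported in the ball of radius $2R$ about $i$, so (10) applies to both $u$ and $Eu$. We obtain

$$
\|QEu\|_2\le\gamma\|Qu\|_2\quad\text{for all $u$ supported in }T_i. \tag{14}
$$

The second sum in (7) and (13) give $|\widehat B_{ij}|\le19n^{3/2}C\lambda^{d(i,j)}$. Thus $|E_{ij}|\le(\mu/n)\lambda^{d(i,j)}$ and $\|E\|_2\le\mu$. By the triangle inequality for $d$,

$$
\bigl|[E^t]_{ij}\bigr|\le(\mu^t/n)\,\lambda^{d(i,j)}\qquad(t\ge1). \tag{15}
$$

*Step 4: powers of the error.* Fix $i$ and write $v_t=E^te_i=u_t+w_t$, where $u_t$ is the restriction of $v_t$ to $T_i$. Then $w_0=0$, and (15) gives $\|w_t\|_2\le\mu^t\lambda^R$. By (14),

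$$
\begin{aligned}
\|Qv_{t+1}\|_2&\le\gamma\|Qu_t\|_2+K\mu\|w_t\|_2\\
&\le\gamma\|Qv_t\|_2+K(\gamma+\mu)\|w_t\|_2\\
&\le\gamma\|Qv_t\|_2+2K\mu^{t+1}\lambda^R .
\end{aligned}
$$

Start from $\|Qv_0\|_2\le K$, and use $\gamma\le1$ and $\mu\ge2$. This gives

$$
\|E^Je_i\|_2\le\|Qv_J\|_2\le K\gamma^J+4K\mu^J\lambda^R\le5K\gamma^J,
$$

because $\mu^J\lambda^R\le(20n^{3/2}\delta)^J\le\gamma^J$ by (9). Since $E$ is symmetric,

$$
\|E\|_2^J=\|E^J\|_2\le\|E^J\|_F\le5\sqrt n\,K\gamma^J .
$$

Take $J$th roots and add $\|B-B_R\|_2\le\delta$. ∎

Combining this bound with Lemma 1 gives the main result.

**Theorem 3.** *Let $(f,\Sigma)$ be admissible and $0<\varepsilon<1$. Let $A$ be any symmetric matrix with spectrum in $\Sigma$ such that $f(A)$ satisfies (2). With a radius $R=O(\ell L^2H)$, Algorithm 1 uses*

$$
O\bigl(LH\,(k_{2R}+\log n)\bigr)
$$

*products with $A$ and returns $\widehat B$ with $\|\widehat B-f(A)\|_2\le\varepsilon$, with probability at least $1-1/(10n)$.*

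*Proof.* Take $\delta=\bigl(\varepsilon/(223n^{3/2}C\kappa)\bigr)^2$, so that $\log(1/\delta)=\Theta(H)$. Lemma 1 gives $m=O(LH)$ and $\log K=O(L^2H)$. Put

$$
J=\Bigl\lceil\frac{2\log(5\sqrt nK)}{\log(1/\delta)}\Bigr\rceil=O(L^2).
$$

The smallest radius allowed by (8) is then $O(\ell L^2H)$. Take $s=\max\{16k_{2R},\lceil32\log(30n^2)\rceil\}$. Since $(5\sqrt nK)^{1/J}\le\delta^{-1/2}$, Theorem 2 bounds the error by $223n^{3/2}\sqrt\delta\le\varepsilon$. ∎

**Remark.**

1. For $d(i,j)=|i-j|$ and $\ell\ge1$, the count is $O(\ell L^3H^2)$. If $k_R=O((1+R)^\omega)$ with $\omega\ge1$, as on an $\omega$-dimensional mesh, it is $O(\ell^\omega L^{2\omega+1}H^{\omega+1})$.
2. Suppose that $f(A)$ has bandwidth $b\ge1$ and entries at most $C_0$, where $C_0\ge1$. Put $H_0=\log(nC_0\kappa/\varepsilon)$. Then (2) holds with $C=C_0e^{H_0}$ and $\ell=b/H_0$, and the count is $O\bigl(LH_0(bL^2+\log n)\bigr)$.
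3. The algorithm does not learn $A$. Let $\Pi$ be an orthogonal projector with decaying entries, and let $A_1,A_2$ be arbitrary symmetric matrices with spectra in $[1,\kappa]$. Then $A=\Pi A_1\Pi-(I-\Pi)A_2(I-\Pi)$ has $\operatorname{sign}(A)=2\Pi-I$. The theorem recovers $\Pi$, although the products reveal only a small part of $A_1$ and $A_2$.

### 2.3 A lower bound

Theorem 3 bounds the cost by the size of a ball of polylogarithmic radius. We now show that the size of a ball of logarithmic radius is necessary, even with exact products.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d$ be any metric on $\{1,\dots,n\}$, let $\ell>0$, and put $R=(\ell/8)\log\kappa$. Consider a randomized adaptive algorithm that makes at most $t$ products. Suppose that, for every symmetric $A$ with spectrum in $[-\kappa,-1]\cup[1,\kappa]$ such that $\operatorname{sign}(A)$ satisfies (2) with $C=1$, it achieves $\|\widehat B-\operatorname{sign}(A)\|_2\le1/2$ with probability at least $2/3$. Then*

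$$
t\ge\tfrac15\bigl(\min\{k_R,\,c\kappa^{1/6}\}-2\bigr).
$$

*Proof.* Let $N=\lfloor\min\{k_R,c\kappa^{1/6}\}\rfloor$. We may assume $N\ge2$, and we suppose for a contradiction that $t\le(N-1)/5$.

*Step 1: two random inputs.* For $r\in\{N-1,N\}$, let $X$ be an $N\times r$ standard Gaussian matrix, and write

$$
W=XX^T=\begin{bmatrix}w&g^T\\ g&V\end{bmatrix},\qquad y=V^{-1}g,\qquad\sigma=w-g^TV^{-1}g .
$$

The number $\sigma$ is the squared distance from the first row of $X$ to the span of the others. It is $0$ if $r=N-1$, and has the $\chi_1^2$ distribution if $r=N$.

By the standard bounds on extreme singular values of Gaussian matrices [8, 10], there is an absolute $c_1\ge1$ such that, for either $r$, the following event has probability at least $0.97$:

$$
\|W\|_2\le c_1N,\qquad\|V^{-1}\|_2\le c_1N,\qquad\text{and }\ \sigma\ge2/c_1\text{ if }r=N. \tag{16}
$$

On this event $\|y\|_2^2\le\|V^{-1}\|_2\,g^TV^{-1}g\le(c_1N)^2$. Put $\theta=\kappa^{-1/4}/2$, $\eta=\theta/(c_1N)$ and $\Lambda=\operatorname{diag}(\eta,1,\dots,1)$. Define

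$$
A_0=\Lambda\bigl(W-c_1^{-1}e_1e_1^T\bigr)\Lambda
=U^T\begin{bmatrix}\eta^2(\sigma-c_1^{-1})&0\\0&V\end{bmatrix}U,
\qquad U=\begin{bmatrix}1&0\\ \eta y&I\end{bmatrix}.
$$

Let $A$ equal $4c_1\eta^{-2}A_0$ on $N$ indices from one ball of radius $R$, and the identity on the remaining indices. A product with $A$ can be simulated by one product with $W$.

*Step 2: the inputs are valid on the event (16).* The singular values of $U$ are at least $1/2$, so those of $A_0$ are at least $\eta^2/(4c_1)$. They are at most $c_1N$. Hence the singular values of $A$ lie between $1$ and $16c_1^4N^3\sqrt\kappa$. This is at most $\kappa$ for $c=(16c_1^4)^{-1/3}$.

If $r=N$, then $A$ is positive definite and $\operatorname{sign}(A)=I$. If $r=N-1$, then $A_0$ has exactly one negative eigenvalue $-\zeta$. Its unit eigenvector $v=(v_1,v')$ satisfies $v'=-\eta v_1(V+\zeta I)^{-1}Vy$, so $\|v'\|_2\le\theta$. The off-diagonal entries of $\operatorname{sign}(A)=I-2vv^T$ are therefore at most $2\theta=\lambda^{2R}$, and they vanish outside the chosen indices. Thus (2) holds in both cases.

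It follows that the event $\|\widehat B-I\|_2\le1/2$ has probability greater than $0.64$ when $r=N$, and less than $0.36$ when $r=N-1$.

*Step 3: the inputs cannot be distinguished.* In an orthonormal basis whose first vector is parallel to the first query to $W$,

$$
W=\begin{bmatrix}\alpha^2&\alpha\xi^T\\ \alpha\xi&\xi\xi^T+W'\end{bmatrix}.
$$

Here $\alpha^2\sim\chi_r^2$, the vector $\xi$ is standard Gaussian, and $W'$ is a Wishart matrix with parameters $(N-1,r-1)$. The three are independent, as one sees by rotating the first row of $X$ onto a coordinate axis. Once $\alpha$ and $\xi$ are revealed, each further product with $W$ can be simulated by a product with $W'$.

By induction, the output is a function of the algorithm's random choices and of independent variables $\alpha_1,\xi_1,\dots,\alpha_t,\xi_t$. This function and the laws of the $\xi_j$ do not depend on $r$, while $\alpha_j^2\sim\chi^2_{r-j+1}$.

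The likelihood ratio of $r=N$ against $r=N-1$ is $\prod_j\alpha_j/\mathbb E\alpha_j$, with expectations taken under $r=N-1$. The Gaussian Poincaré inequality gives $(\mathbb E\chi_\nu)^2\ge\nu-1$. The second moment of the likelihood ratio is therefore at most

$$
\prod_{\nu=N-t}^{N-1}\frac{\nu}{\nu-1}=\frac{N-1}{N-t-1}\le\frac54 .
$$

So the total variation distance is at most $\frac12\sqrt{5/4-1}=\frac14$, which contradicts Step 2. ∎

**Remark.**

1. For $d(i,j)=|i-j|$, with $n$ and $\kappa$ large, the bound is $\Omega(\ell\log\kappa)$. Theorem 3 is thus optimal in $\ell$, and some dependence on $\kappa$ is unavoidable.
2. Algebraic decay $(1+|i-j|)^{-\alpha}$ is the case $d(i,j)=\log(1+|i-j|)$ and $\ell=1/\alpha$. For $n\ge\kappa^{1/6}$, the bound is $\Omega(\kappa^{\min\{1/(8\alpha),\,1/6\}})$. No fixed order of algebraic decay removes the polynomial dependence on $\kappa$. The same holds for exponential decay on a binary tree.
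3. Fix $\ell$ and a metric space, and allow any finite subset as the index set. If ball sizes are bounded by a polynomial in the radius, then $\operatorname{polylog}(n\kappa/\varepsilon)$ products suffice for the sign function. Otherwise, for every $\omega$ there are arbitrarily large $R$ and balls of radius $R$ with at least $R^\omega$ points. Take $n=\lceil R^\omega\rceil$ of them, including the centre, and take $\kappa=e^{8R/\ell}$. Then $\log(n\kappa)=O(R)$, while $\Omega(R^\omega)$ products are needed. Polynomial growth is therefore necessary and sufficient for a polylogarithmic count.

## 3 Recovery for matrix functions with a general sparsity pattern

We now drop all geometric assumptions. In exchange, we assume that $f$ is monotone and that $f(A)$ is exactly sparse.

Let $\Omega$ be the union of the discs $|z-x|\le x/4$ over $x\in[1,\kappa]$. This set is convex. Suppose that $f$ is analytic near $\Omega$ and real on $[1,\kappa]$, and that for some $M\ge1$,

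$$
|f'|\le M\ \text{ on }\Omega,\qquad|f'|\ge1/M\ \text{ on }[1,\kappa]. \tag{17}
$$

The logarithm and every fixed nonzero power satisfy (17) with $M=\kappa^{O(1)}$. Let $\mathcal A_k$ be the set of symmetric matrices $A$ with spectrum in $[1,\kappa]$ such that $f(A)$ has at most $k$ nonzeros in each row. Put $P=16n\kappa M$.

### 3.1 Strategy for recovering general sparse matrix functions

Given $Y\approx AG$, we take

$$
\widehat A\in\operatorname*{arg\,min}_{A'\in\mathcal A_k}\|A'G-Y\|_F. \tag{18}
$$

The minimum exists because $\mathcal A_k$ is compact. We must show that $G$ does not nearly annihilate any difference $A'-A$. A direct union bound fails, since there are about $nk$ parameters, while a difference of rank one sees only $s$ Gaussian variables.

Instead we sort the differences by numerical rank. A difference of rank $r$ sees $rs$ Gaussian variables. The corresponding matrix $f(A')-f(A)$ is sparse and has numerical rank $r$ times a polylogarithmic factor. Such a matrix is determined by that many of its rows and columns, and so has only about $rk$ parameters. The factor $r$ then cancels.

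### 3.2 Analysis of the recovery

Fix a symmetric $A$ with spectrum in $[1,\kappa]$. For another such matrix $A'$, define the linear map

$$
\mathcal T_{A'}(X)=\frac1{2\pi i}\oint_{\partial\Omega}\bigl(f(z)-f(1)\bigr)(zI-A')^{-1}X(zI-A)^{-1}\,dz .
$$

The resolvent identity gives $\mathcal T_{A'}(A'-A)=f(A')-f(A)$.

**Lemma 5.** *Let $A',A''$ be symmetric with spectra in $[1,\kappa]$, and let $\|X\|_F=1$.*

1. *$1/M\le\|\mathcal T_{A'}(X)\|_F\le M$.*
2. *$\|\mathcal T_{A'}(X)-\mathcal T_{A''}(X)\|_F\le P^2\|A'-A''\|_F$.*
3. *For $0<\theta\le1/P$ there is an integer $m=O(L\log(1/\theta))$, independent of $A'$ and $X$, such that $\sigma_{\rho+1}(X)\le\theta$ implies $\sigma_{m\rho+1}(\mathcal T_{A'}(X))\le P\theta$.*

*Proof.* Use the eigenbasis of $A'$ on the left and that of $A$ on the right. Then $\mathcal T_{A'}$ is the entrywise product with the matrix $F$ of divided differences $f[x,y]$, where $x$ and $y$ run over the two spectra. Part 1 follows from the mean value theorem.

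The contour has length at most $2\pi\kappa$. On it, $|f(z)-f(1)|\le2\kappa M$ and every resolvent has norm at most $4$. The resolvent identity now gives part 2, with constant $128\kappa^2M\le P^2$.

For part 3, convexity of $\Omega$ shows that $z\mapsto f[z,y]$ is bounded by $M$ on $\Omega$. Cover $[1,\kappa]$ by $O(L)$ intervals $|x-x_0|\le x_0/8$ with $x_0\in[1,\kappa]$. On each interval, $t$ terms of the Taylor series in $x$ approximate $f[x,y]$ to within $2M2^{-t}$, uniformly in $y$. Hence $F=F_1+F_2$, where $\|F_2\|_{\max}\le\theta$ and $\operatorname{rank}F_1\le m=O(L\log(1/\theta))$.

In the same bases, write $X=X_1+X_2$ with $\operatorname{rank}X_1\le\rho$, $\|X_1\|_F\le1$ and $\|X_2\|_F\le\sqrt n\,\theta$. The entrywise product $F_1\circ X_1$ has rank at most $m\rho$. The remainder $F_2\circ X_1+F\circ X_2$ has Frobenius norm at most $\theta+M\sqrt n\,\theta\le P\theta$. ∎

**Lemma 6.** *Let $0<\tau\le1$ and let $\rho\ge1$ be an integer. Consider the nonzero $n\times n$ matrices $D$ with at most $2k$ nonzeros in each row and column, $\|D\|_{\max}\le P$ and $\sigma_{\rho+1}(D)\le\tau$. They can be partitioned into at most $(P/\tau)^{10k\rho}$ sets of Frobenius diameter at most $P^3\tau$.*

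*Proof.* Let $\rho'=\min\{\rho,\operatorname{rank}D\}$. Choose a $\rho'\times\rho'$ submatrix $U=D(\mathcal I,\mathcal J)$ whose determinant has maximal modulus. By Cramer's rule, the entries of $X=D(:,\mathcal J)U^{-1}$ and $V=U^{-1}D(\mathcal I,:)$ have modulus at most $1$. The theorem of Goreinov and Tyrtyshnikov [14] states that

$$
\|D-XUV\|_{\max}\le(\rho'+1)\,\sigma_{\rho'+1}(D),
$$

and the right side is at most $n\tau$.

Classify $D$ by $\mathcal I$, $\mathcal J$ and the integers $\lfloor D_{ij}/\tau\rfloor$ for all entries with $i\in\mathcal I$ or $j\in\mathcal J$. At most $2\rho$ rows and columns are involved. Each is described by its index and $2k$ pairs of a position and a value. The number of classes is therefore at most

$$
\Bigl[(n+1)\bigl(n(2P/\tau+2)\bigr)^{2k}\Bigr]^{2\rho}\le(P/\tau)^{10k\rho}.
$$

For $D$ and $D'$ in the same class,

$$
XUV-X'U'V'=(D-D')(:,\mathcal J)\,V+X'(U'-U)V+X'\,(D-D')(\mathcal I,:).
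$$

The entries of this matrix are at most $(2n+n^2)\tau$. Hence $\|D-D'\|_{\max}\le(4n+n^2)\tau$, and $\|D-D'\|_F\le5n^3\tau\le P^3\tau$. ∎

**Theorem 7.** *There is an absolute constant $c$ such that the following holds. Let $f$ satisfy (17), let $A\in\mathcal A_k$, and take*

$$
s\ge c\,k\,\log\kappa\,(\log n)^2\log P .
$$

*Then, with probability at least $1-1/(8n)$,*

$$
\|A'-A\|_F\le\Gamma\,\|(A'-A)G\|_F\quad\text{for all }A'\in\mathcal A_k,\qquad\Gamma=P^{12\log_2n+14}. \tag{19}
$$

*On this event, (18) returns $\widehat A=A$ when $Y=AG$. For general $Y$,*

$$
\|\widehat A-A\|_F\le2\Gamma\|Y-AG\|_F,\qquad\|f(\widehat A)-f(A)\|_F\le2M\Gamma\|Y-AG\|_F .
$$

*Proof.* For $A'\in\mathcal A_k$ with $A'\ne A$, put

$$
t'=\|A'-A\|_F\le P,\qquad\Delta'=\frac{A'-A}{t'},\qquad D'=\mathcal T_{A'}(\Delta')=\frac{f(A')-f(A)}{t'}.
$$

The matrix $D'$ has at most $2k$ nonzeros in each row and column, and $0<\|D'\|_F\le P$.

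*Step 1: choosing a scale.* Let $\beta=P^{-12}$ and $h=\lfloor\log_2n\rfloor+1$. Let $r_j$ be the number of singular values of $\Delta'$ that exceed $\beta^j$. Since $r_1\ge1$ and $r_{h+1}\le n<2^h$, some $j\in\{1,\dots,h\}$ satisfies $r_{j+1}\le2r_j$. We then say that $A'$ has type $(j,r_j)$. There are at most $n^2$ types.

*Step 2: covering one type.* Fix a type $(j,r)$ and put $\theta=\beta^{j+1}$. For $A'$ of this type, $\sigma_{2r+1}(\Delta')\le\theta$. Lemma 5 gives $\sigma_{2rm+1}(D')\le P\theta$, with $m=O(L\log n\log P)$.

Partition these matrices $A'$ by the value of $\lfloor t'/\theta\rfloor$ and by the class of $D'$ in Lemma 6, with $\tau=P\theta$ and $\rho=2rm$. The number of cells is at most

$$
\theta^{-20krm-2}\le P^{264(h+1)krm}. \tag{20}
$$

Let $A'$ and $A''$ lie in one cell, so that $\|D'-D''\|_F\le P^4\theta$ and $|t'-t''|\le\theta$. Part 1 of Lemma 5, with $A''$ in the role of $A$, gives

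$$
\|A'-A''\|_F\le P\|f(A')-f(A'')\|_F=P\|t'D'-t''D''\|_F\le2P^6\theta .
$$

Parts 1 and 2 then give

$$
\|\Delta'-\Delta''\|_F\le P\|\mathcal T_{A'}(\Delta'-\Delta'')\|_F\le P\bigl(\|D'-D''\|_F+2P^8\theta\bigr)\le3P^9\theta . \tag{21}
$$

*Step 3: the union bound.* Choose one representative $A''$ in each cell, independently of $G$. The matrix $\Delta''$ has $r$ singular values above $\beta^j$. Thus $s\beta^{-2j}\|\Delta''G\|_F^2$ is at least a $\chi^2_{rs}$ variable. The Chernoff bound $\mathbb P(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$ gives

$$
\mathbb P\bigl(\|\Delta''G\|_F\le\beta^j/P\bigr)\le(e/P^2)^{rs/2}\le P^{-rs/2}.
$$

For a large enough $c$, we have $s/2\ge264(h+1)km+3$. By (20), each type then contributes at most $P^{-3}$ to the failure probability, so all types together contribute at most $1/P$. Also $\|G\|_2\le2\sqrt n\le P/8$, except with probability $ne^{-s/32}\le1/P$.

Outside an event of probability $2/P\le1/(8n)$, (21) now shows that every $A'$ of type $(j,r)$ satisfies

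$$
\|\Delta'G\|_F\ge\frac{\beta^j}{P}-\frac38P^{10}\beta^{j+1}\ge\frac{\beta^j}{2P}\ge P^{-12h-2}.
$$

This proves (19). Finally, minimality in (18) gives $\|(\widehat A-A)G\|_F\le2\|Y-AG\|_F$. The error bounds follow from (19) and part 1 of Lemma 5. ∎

**Remark.**

1. The number of products does not depend on the target accuracy. It is optimal up to logarithmic factors, since an arbitrary symmetric $k\times k$ diagonal block already requires $k$ products. The constant $\Gamma$ corresponds to a loss of $O(\log n\log P)$ digits.
2. The theorem covers the three functions studied in [20]. Let $S$ be symmetric with at most $k$ nonzeros per row. If $0\preceq S\preceq\tau I$ with $\tau\ge1$, take $A=e^S$ and $f=\log$. Then $O\bigl(k\tau(\tau+\log n)\log^2n\bigr)$ products with $e^S$ determine both $S$ and $e^S$. If $I\preceq S\preceq\kappa_SI$, take $f(x)=x^2$ for $A=\sqrt S$, and $f(x)=e^{x-1}$ for $A=I+\log S$. In both cases $k\operatorname{polylog}(n\kappa_S)$ products suffice. In comparison, the count in [20] is proportional to the size of a ball in the graph of $S$, which can be exponential in its radius.

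## 4 Discussion and extensions

We have shown that polynomial approximation does not govern the cost of recovering a sparse matrix function. When $f(A)$ decays exponentially in a metric of polynomial growth, the whole matrix can be found with exponentially fewer products, as a function of $\kappa$, than a single vector $f(A)b$ needs in general. Theorem 4 shows that neither exponential decay nor polynomial growth can simply be dropped.

Three questions remain. The first is the correct power of the logarithm for off-diagonal decay, where our bounds are $\ell L$ and $\ell L^3H^2$. The second is how much of the saving survives in fixed precision. Theorem 2 applies to any approximant, so one can trade a larger degree for a smaller $K$, and this trade-off deserves a numerical study. The third is whether the number of products in Theorem 7 can be attained by a polynomial-time algorithm.
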